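\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\bb}{\mathbf b}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bA}{\mathbf A}
\newcommand{\bD}{\mathbf D}
\newcommand{\bI}{\mathbf I}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bz}{\boldsymbol\zeta}
\newcommand{\HH}{\mathbb H}
\newcommand{\one}{\mathbf 1}
\newcommand{\sA}{\mathscr A}
\newcommand{\sB}{\mathscr B}
\newcommand{\sC}{\mathscr C}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent{\sc #1}.\ }{\hfill$\square$\par\medskip}

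\title{Thresholds for the Number of Cosine Constraints in Empirical Likelihood Estimation When the Copula Density Is Not Bounded Below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we ask how many cosine constraints an empirical likelihood weighted estimator can use when the marginals of a bivariate distribution are known, or are unknown but equal. Wang and Peng (2023) allow polynomially many under nondegeneracy conditions on the joint distribution. We remove these conditions. In both models, with $m_n\to\infty$ cosines, the weights are efficient for all square-integrable functions at every absolutely continuous copula if and only if $m_n=O(\log n)$. Over copulas with finite mutual information the condition is $m_n=O(\log^2n)$. For known marginals and copula densities in $L_r$, $1<r\le5/3$, the threshold is $n^{(r-1)/(3-r)}$ up to logarithmic factors. Thus, for known marginals, their condition $m_n^4/n\to0$ suffices if $r>7/5$ and does not if $r<7/5$. The counterexamples have positive densities, and they apply to all probability weights that satisfy the constraints exactly.
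\end{abstract}

\section{Introduction}\label{intro}

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $Z=(X,Y)$ whose distribution $Q$ has continuous marginals. We wish to estimate $\theta=\int\psi\,dQ$ for $\psi\in L_2(Q)$, given that the marginals are known, or that they are unknown but equal. The weights defined below are unchanged by the probability integral transform. We therefore take $Q$ to be a \emph{copula}, that is, a distribution on $[0,1]^2$ with uniform marginals.

Let $b_k(t)=\sqrt2\cos(k\pi t)$ and $\bb_n=(b_1,\dots,b_{m_n})^\top$. \emph{Throughout, $m_n\to\infty$.} For known marginals the constraint function is
\[
\hat\bu_n(x,y)=\bu_n(x,y)=(\bb_n(x)^\top,\bb_n(y)^\top)^\top .
\]
For equal marginals the constraint function and its estimate are
\[
\bu_n(x,y)=\bb_n(x)-\bb_n(y),\qquad \hat\bu_n(x,y)=\bb_n(\HH(x))-\bb_n(\HH(y)),
\]
where $\HH$ is the empirical distribution function of the $2n$ pooled coordinates. The empirical likelihood (EL) weights and the EL-weighted estimator are
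\[
\pi_i=\frac1n\,\frac1{1+\hat\bz^\top\hat\bu_n(Z_i)},\qquad \hat\theta_n=\sum_{i=1}^n\pi_i\psi(Z_i),
\]
where $\hat\bz$ is chosen so that the $\pi_i$ are positive and
\begin{equation}\label{con}
\sum_{i=1}^n\pi_i\hat\bu_n(Z_i)=0 .
\end{equation}
The weights then sum to one. Let $[\bu_\infty]$ be the closed linear span in $L_2(Q)$ of the components of all the $\bu_n$, and let $\varphi$ be the projection of $\psi$ onto it. We call the EL-weights \emph{efficient at $Q$} if they exist with probability tending to one and
\begin{equation}\label{eff}
\hat\theta_n=\bar\psi-\bar\varphi+o_p(n^{-1/2})\quad\text{for every }\psi\in L_2(Q),
\end{equation}
where a bar denotes a sample average.

Wang and Peng (2023, Theorem 3.1) obtained \eqref{eff} for known marginals under $m_n^4/n\to0$ and
\begin{itemize}
\item[(K)] $Q$ dominates a positive multiple of Lebesgue measure on $[0,1]^2$.
\end{itemize}
Their Theorem 4.1 gives \eqref{eff} for equal marginals under $m_n^6/n\to0$ and
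\begin{itemize}
\item[(L)] $E(f(X)-f(Y))^2\ge\rho\,\mathrm{Var}f(X)$ for some $\rho>0$ and all $f\in L_2[0,1]$.
\end{itemize}
These conditions keep the eigenvalues of $\bW_n=E(\bu_n\bu_n^\top)(Z)$ away from zero. They concern the joint distribution, about which the side information says nothing. We determine what remains of the two theorems without them.

The conditions go back to the earlier work on these models. Bickel, Ritov and Wellner (1991) and Peng and Schick (2002) treated known marginals under (K), and Peng and Schick (2005) treated equal marginals under (L). Empirical likelihood is due to Owen (1988), and Qin and Lawless (1994) proved efficiency for a fixed number of constraints.

Hjort, McKeague and Van Keilegom (2009), Chen, Peng and Qin (2009) and Peng and Schick (2013) let the number of constraints grow. Shen and Xu (2026) allow nearly $n^{2/3}$ constraints in the likelihood ratio statistic when the standardized constraints are uniformly sub-Gaussian. For least squares weights, Portier and Segers (2019) gave sufficient conditions in terms of the \emph{leverage function}
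\[
q_n=\bu_n^\top\bW_n^{-1}\bu_n .
\]
All these results assume control of the standardized constraints. They do not say how large $q_n$ can be at a fixed copula, nor whether estimation fails when it is large. We know of no earlier necessary condition of the kind proved here.

We shall replace (K) and (L) by integrability of the density $c$ of $Q$. For $s\ge0$ and $r>1$ put
\[
\sA_s=\Big\{Q:\int c\log^s(e+c)<\infty\Big\},\qquad \sB_r=\Big\{Q:\int c^r<\infty\Big\}.
\]
Thus $\sA_0$ consists of all absolutely continuous copulas, and $\sA_1$ of those with finite mutual information. Our conditions for efficiency at every member of a class are as follows, with $\alpha=(r-1)/(3-r)$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}
\hline
Class & Marginals & Sufficient & Necessary\\ \hline
$\sA_s$ & known or equal & $m_n=O(\log^{1+s}n)$ & $m_n=O(\log^{1+s}n)$\\ \hline
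$\sB_r$, $1<r\le 5/3$ & known & $m_n=o(n^\alpha/\log^4n)$ & $m_n=O(n^\alpha\log^{2/(3-r)}n)$\\ \hline
all copulas & known & \multicolumn{2}{c|}{no sequence $m_n\to\infty$ is sufficient}\\ \hline
\end{tabular}
\end{center}
Our assumptions neither imply nor are implied by (K) and (L). The necessary conditions concern weights that satisfy the cosine constraints exactly. They do not cover other bases or penalized estimators.

We begin with two preliminary results. Write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_o$ for the operator norm, $|B|$ for the Lebesgue measure of a set $B$, $\|\cdot\|_p$ for the Lebesgue $L_p$ norm, and $\|\cdot\|_Q$ for the norm of $L_2(Q)$. Let $\sC_m$ be the span of $b_1,\dots,b_m$. A kernel $k(Z_1,Z_2)$ is \emph{degenerate} if its conditional mean given either argument is zero. In that case
\begin{equation}\label{deg}
E\Big\|\sum_{i\ne l}k(Z_i,Z_l)\Big\|^2\le2n^2E\|k(Z_1,Z_2)\|^2 .
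\end{equation}
The first result is a form of the usual linearization of the EL-weights.

\begin{lemma}\label{lin}
For each $n$ let $\bv_1,\dots,\bv_n$ be random vectors, possibly dependent. Put $\bV=n^{-1}\sum_i\bv_i\bv_i^\top$ and $\ell_i=\bar\bv^\top\bv_i$. Suppose
\begin{equation}\label{lin1}
|\bV-\bI|_o=o_p(1),\qquad \|(\bV-\bI)\bar\bv\|=o_p(n^{-1/2}),\qquad \sum_i\ell_i^4=o_p(1).
\end{equation}
Then the EL-weights for the constraint $\sum_i\pi_i\bv_i=0$ exist with probability tending to one. For all random variables $g_i$ with $\sum_ig_i^2=O_p(n)$,
\[
\sum_i\pi_ig_i=\frac1n\sum_i(1-\ell_i)g_i+o_p(n^{-1/2}).
\]
\end{lemma}

\begin{pf}
For any numbers $t_i$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\Big\|\frac1n\sum_it_i\bv_i\Big\|^2\le|\bV|_o\,\frac1n\sum_it_i^2 .
\end{equation}
Let $\Lambda(\bz)=n^{-1}\sum_i\log(1+\bz^\top\bv_i)$. Since $\max_i|\ell_i|=o_p(1)$, \eqref{lin1} and \eqref{cs} show that
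\[
\nabla\Lambda(\bar\bv)=(\bI-\bV)\bar\bv+\frac1n\sum_i\frac{\ell_i^2}{1+\ell_i}\bv_i
\]
has norm $o_p(n^{-1/2})$. Fix $0<\eps\le1/4$ and note that $\|\bv_i\|^2\le n|\bV|_o$. With probability tending to one, throughout the ball $\|\bz-\bar\bv\|\le\eps n^{-1/2}$ we have $\max_i|\bz^\top\bv_i|\le1/2$ and $-\nabla^2\Lambda\ge\bI/3$. Hence, with probability tending to one, $\Lambda$ is smaller on the boundary of this ball than at its center. Being strictly concave, it then has a unique stationary point $\hat\bz$, which lies in the ball. Thus $\|\hat\bz-\bar\bv\|=o_p(n^{-1/2})$.

With $t_i=\hat\bz^\top\bv_i$ we get $\sum_i(t_i-\ell_i)^2=o_p(1)$, and so $\sum_it_i^4=o_p(1)$. Now $n\pi_i-1+\ell_i=\ell_i-t_i+t_i^2/(1+t_i)$. Therefore $\sum_i(n\pi_i-1+\ell_i)^2=o_p(1)$, and the Cauchy--Schwarz inequality gives the claim.
\end{pf}

Part (a) of the next theorem is the EL counterpart of Theorem 1 and Remark 1 of Portier and Segers (2019). Part (b) justifies the word ``efficient'' for \eqref{eff} in the absence of (K) and (L). It uses the fact that limits of additive functions are additive under absolute continuity, for which see R\"uschendorf and Thomsen (1993); we include the argument.

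\begin{theorem}\label{gen}
{\rm(a)} Let the marginals be known. If $\bW_n$ is nonsingular for large $n$, $\sup q_n=o(n)$ and $Eq_n^2(Z)=o(n)$, then the EL-weights are efficient at $Q$.

{\rm(b)} In either model, if $Q\in\sA_0$, then $\psi-\theta-\varphi$ is the efficient influence function for $\theta$.
\end{theorem}

\begin{pf}
(a) The weights do not change if $\bu_n(Z_i)$ is replaced by $\bv_i=\bW_n^{-1/2}\bu_n(Z_i)$, and $\|\bv_i\|^2=q_n(Z_i)$. The first condition in \eqref{lin1} follows from $E|\bV-\bI|_o^2\le Eq_n^2/n$. For the second, write
\[
(\bV-\bI)\bar\bv=\frac1{n^2}\sum_i(q_n(Z_i)-1)\bv_i+\frac1{n^2}\sum_{i\ne l}(\bv_i\bv_i^\top-\bI)\bv_l .
\]
By \eqref{cs} and \eqref{deg}, both terms have squared norm $O_p(Eq_n^2/n^2)=o_p(1/n)$. For the third, use $n\ell_1=q_n(Z_1)+\sum_{l>1}\bv_1^\top\bv_l$ and condition on $Z_1$ to get
\[
E(n\ell_1)^4\le8\big\{(\sup q_n)^2Eq_n^2+3n^2Eq_n^2+n(Eq_n^2)^2\big\}=o(n^3).
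\]

Let $\varphi_n$ be the projection of $\psi$ onto the span of the components of $\bu_n$, and let $e_n=\psi-\theta-\varphi_n$. By \eqref{con} and Lemma \ref{lin},
\[
\hat\theta_n-\theta=\sum_i\pi_ie_n(Z_i)=\bar e_n-\frac1{n^2}\sum_{i,l}e_n(Z_i)\bv_i^\top\bv_l+o_p(n^{-1/2}).
\]
The terms with $i=l$ contribute at most $\|e_n\|_Q\|q_n\|_Q/n=o(n^{-1/2})$ in absolute mean. The others have a degenerate kernel and contribute at most $2n^{-2}E(e_n^2q_n)=o(1/n)$ in mean square. Since $\|\varphi_n-\varphi\|_Q\to0$, \eqref{eff} follows.

(b) Let $\cT$ be the space of mean zero functions orthogonal to $[\bu_\infty]$. Every score lies in $\cT$, because the constraints are bounded. Every bounded $g\in\cT$ is the score of the submodel $(1+tg)\,dQ$. So it is enough to show that the bounded elements of $\cT$ are dense in $\cT$.

Let $h\in\cT$ be orthogonal to all of them. By the Hahn--Banach theorem and $Eh=0$, $h$ lies in the $L_1(Q)$ closure of the span of the constraints. For known marginals, regard $X$ and $Y$ as taking values in two disjoint copies of $[0,1]$. Then in both models $h=\lim_k\{f_k(X)-f_k(Y)\}$ almost surely, for some continuous $f_k$.

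Call $x$ and $x'$ equivalent if $f_k(x)-f_k(x')$ converges. Then $X$ and $Y$ are almost surely equivalent. As $Y$ has a density given $X$, their class almost surely has positive Lebesgue measure. There are countably many such classes, and they are Borel sets. Choose a point $x_0$ in each, and put $f(x)=\lim_k\{f_k(x)-f_k(x_0)\}$ on that class. Then $h=f(X)-f(Y)$ almost surely.

Truncating $f$ at $\pm M$ gives functions $h_M$ with $|h_M|\le|h|$, $h_M\to h$ and $h_M-Eh_M\in[\bu_\infty]$. Hence $h\in[\bu_\infty]\cap\cT=\{0\}$.
\end{pf}

The rest of the article has two parts. Section \ref{LOG} finds the exact threshold for the classes $\sA_s$ in both models and treats singular copulas. Section \ref{POL} finds the critical exponent for the classes $\sB_r$ with known marginals. The classical inequalities (A1)--(A3) that we use are stated in the Appendix.

\section{Efficient estimation with logarithmically many constraints}\label{LOG}

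In this section the marginals may be known or equal. A \emph{weighting rule} assigns to the sample real weights $\pi_1,\dots,\pi_n$ that satisfy \eqref{con} and do not depend on $\psi$. It may be undefined for some samples. Its error is
\[
\Delta_n(\psi)=\sum_i\pi_i\psi(Z_i)-\int\psi\,dQ,
\]
and we set $|\Delta_n(\psi)|=\infty$ where the rule is undefined. Our absolutely continuous counterexamples satisfy the following local form of (K).
\begin{itemize}
\item[(P)] For every $t>0$, the density $c$ is bounded and bounded away from zero on $[t,1)^2$.
\end{itemize}

\begin{theorem}\label{log}
Let $s\ge0$. In either model, the EL-weights are efficient at every $Q\in\sA_s$ if and only if
\begin{equation}\label{rate}
m_n=O(\log^{1+s}n).
\end{equation}
If \eqref{rate} fails, there is a $Q\in\sA_s$ satisfying {\rm(P)} with the following properties.
\begin{itemize}
\item[\rm(i)] For known marginals, with probability tending to one along a subsequence, no probability vector satisfies \eqref{con}.
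\item[\rm(ii)] For equal marginals and every weighting rule whose values are probability vectors, there is a $\psi$ with $0\le\psi\le1$ such that $(\log n)^{1+s}|\Delta_n(\psi)|\to\infty$ in probability along a subsequence.
\end{itemize}
\end{theorem}

The copula in Theorem \ref{log} depends on the sequence $m_n$. One explicit copula serves for all polynomial rates, and no subsequence is then needed.

\begin{theorem}\label{one}
There is a copula satisfying {\rm(P)} such that, whenever $m_n\ge\log^2n$ for all large $n$, the following hold with probability tending to one. For known marginals, no probability vector satisfies \eqref{con}. For equal marginals, every probability vector satisfying \eqref{con} has
\[
\sup_{0\le x\le1}\Big|\sum_i\pi_i\one[X_i\le x]-x\Big|\ge\frac1{\log n}.
\]
\end{theorem}

Without a density, no rate is slow enough for known marginals.

\begin{theorem}\label{sing}
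Let the marginals be known. For every sequence $m_n\to\infty$ there is a copula such that, with probability tending to one along a subsequence, no probability vector satisfies \eqref{con}.
\end{theorem}

\begin{remark}
The negative statements use only \eqref{con} and the fact that the weights form a probability vector. They apply equally to exponential tilting and to any other divergence minimized over probability vectors.
\end{remark}

{\bf The smallest eigenvalue}. Sufficiency rests on a bound for $\bW_n$ that involves only the upper tail of $c$.

\begin{lemma}\label{eig}
Let $Q\in\sA_0$, $M\ge1$ and $0<\beta\le1/4$, and suppose $Q(c>M)\le\beta/4$. In either model, with $m=m_n$, the smallest eigenvalue of $\bW_n$ is at least
\[
\beta^3e^{-16\pi m\beta}/(32mM)^2 .
\]
\end{lemma}

\begin{pf}
For a unit vector $\bz$ write $\bz^\top\bu_n(x,y)=h(x,y)=f(x)-g(y)$ with $f,g\in\sC_m$. By symmetry we may assume $\|f\|_2^2\ge1/2$. As $f$ has mean zero, $A=\|f'\|_\infty\ge2^{-1/2}$. Put $\sigma=Ae^{-8\pi m\beta}/2$ and $B=\{x\in[0,1]:|f'(x)|>\sigma\}$. If $|B|\le\beta$, the Remez inequality (A1) would give $A\le\sigma e^{8\pi m\beta}=A/2$. Hence $|B|>\beta$.

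The function $f$ is a nonconstant polynomial of degree at most $m$ in $\cos\pi x$, so it takes each value at most $m$ times on $[0,1]$. By a change of variables, $|\{x\in B:|h(x,y)|\le t\}|\le2tm/\sigma$ for each $y$. With $t=\beta\sigma/(8mM)$ it follows that
\[
Q(X\in B,\ |h|\le t)\le Q(c>M)+2tmM/\sigma\le\beta/2 .
\]
Thus $\|h\|_Q^2\ge t^2\beta/2$, which gives the bound.
\end{pf}

\begin{pf}[Proof of sufficiency in Theorem \ref{log}]
Let $Q\in\sA_s$, so that $Q(c>M)=o(\log^{-s}M)$ as $M\to\infty$. Take $M=n^\eps$ and $\beta=4Q(c>M)+1/m_n$. Then $\beta\to0$, and $m_n\beta=o(\log n)$ by \eqref{rate}. As $\eps>0$ is arbitrary, Lemma \ref{eig} shows that $|\bW_n^{-1}|_o$ grows more slowly than every power of $n$. So does $\sup q_n$. For known marginals, Theorem \ref{gen}(a) now applies.

For equal marginals, write $\tilde O(n^a)$ for a quantity whose norm is $O_p(n^{a+\eps})$ for every $\eps>0$. Let $\bv_i=\bW_n^{-1/2}\bu_n(Z_i)$ and $\hat\bv_i=\bW_n^{-1/2}\hat\bu_n(Z_i)$. Since $R_n=\sup_{0\le x\le1}|\HH(x)-x|=O_p(n^{-1/2})$,
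\[
\max_i\|\bv_i\|=\tilde O(1),\qquad\max_i\|\hat\bv_i-\bv_i\|=\tilde O(n^{-1/2}).
\]
These bounds and Chebyshev's inequality show that each of
\[
\frac1n\sum_i\hat\bv_i,\qquad \frac1n\sum_i\hat\bv_i\hat\bv_i^\top-\bI,\qquad \frac1n\sum_i\psi(Z_i)\hat\bv_i-E\{\psi(Z_1)\bv_1\}
\]
is $\tilde O(n^{-1/2})$. In particular the $\hat\bv_i$ satisfy \eqref{lin1}.

Next put $\xi_l(t)=(\one[X_l\le t]+\one[Y_l\le t])/2-t$. By Taylor's formula, the $k$th component of $n^{-1}\sum_i(\hat\bu_n-\bu_n)(Z_i)$ is
\[
\frac1{n^2}\sum_{i,l}\{b_k'(X_i)\xi_l(X_i)-b_k'(Y_i)\xi_l(Y_i)\}+O(m_n^2R_n^2).
\]
The kernel is $O(m_n)$. It is degenerate, because $E\xi_l(t)=0$ and $X_i,Y_i$ have the same distribution. By \eqref{deg}, $n^{-1}\sum_i\hat\bv_i=\bar\bv+\tilde O(n^{-1})$. Lemma \ref{lin} with $g_i=\psi(Z_i)$ now yields
\[
\hat\theta_n=\bar\psi-\bar\bv^\top E\{\psi(Z_1)\bv_1\}+o_p(n^{-1/2})=\bar\psi-\bar\varphi_n+o_p(n^{-1/2}),
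\]
where $\varphi_n$ is again the projection of $\psi$ onto the span of the components of $\bu_n$. Since $\|\varphi_n-\varphi\|_Q\to0$, this proves \eqref{eff}.
\end{pf}

{\bf A family of copulas}. The counterexamples contain short intervals on which $Y$ tends to lie slightly to the right of $X$. A rare long jump to the left keeps the marginals uniform. A typical sample contains no such jump, and a cosine polynomial that is steep on the interval and nearly flat elsewhere detects its absence.

For $j\ge1$ let integers $2\le n_1<n_2<\cdots$ and $k_j\ge3$ be given, together with $0<L_j\le2^{-j-1}$ and $0<\gamma_j\le1$. Split $[2^{-j},2^{1-j})$ into $I_j=[2^{-j},2^{-j}+L_j)$ and the remaining interval $G_j$. Cut $I_j$ into $k_j$ cells of length $\delta_j=L_j/k_j$. Let $\epsilon(x)=n_j^{-2}$ on $I_j\cup G_j$. Draw $X$ uniformly on $(0,1)$, and draw $Y$ as follows.
\begin{itemize}
\item With probability $\epsilon(X)$, make a \emph{free draw} from the density $\epsilon/\int\epsilon$.
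\item Otherwise, if $X\in G_j$, draw $Y$ uniformly on $G_j$.
\item Otherwise, if $X\in I_j$, draw $Y$ uniformly on the cell of $X$ with probability $1-\gamma_j$, and uniformly on the next cell with probability $\gamma_j$. The cell after the last is the first, and we call this move a \emph{return} in $I_j$.
\end{itemize}
Both coordinates of the free draws have subdensity $\epsilon$, and both coordinates of the other draws have subdensity $1-\epsilon$. So the law $Q$ of $(X,Y)$ is a copula. Its density is at least $\epsilon(x)\epsilon(y)/\int\epsilon$. For some constant $C$, it is at most $C+\delta_j^{-1}$ for $x\in I_j$ and at most $C+2^{j+1}$ for $x\in G_j$. Hence (P) holds, and for $s\ge0$ and $1<r<2$,
\begin{equation}\label{member}
\sum_jL_j\log^s(1/\delta_j)<\infty\ \Longrightarrow\ Q\in\sA_s,\qquad
\sum_jL_j\delta_j^{1-r}<\infty\ \Longrightarrow\ Q\in\sB_r .
\end{equation}

Call an observation \emph{$j$-exceptional} if it is a return in $I_j$, or a free draw with $\min(X,Y)<2^{1-j}$. These two events have probabilities
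\begin{equation}\label{exc}
(1-n_j^{-2})\gamma_j\delta_j\qquad\text{and}\qquad\text{at most }2n_j^{-2},
\end{equation}
respectively. Every other observation lies in the set $S_j$ of pairs $(x,y)$ such that either $x$ and $y$ lie outside $I_j$ on the same side, or both lie in $I_j$ with $y$ in the cell of $x$ or in its right neighbor.

The polynomial we need is an integral of the classical Chebyshev window (Dolph, 1946).

\begin{lemma}\label{needle}
Let $I\subset[0,1]$ be an interval of length $L$ and let $N\ge1$. There is a $p\in\sC_N$ such that $p'\ge-1$ on $[0,1]$, $|p'|\le1$ on $[0,1]\setminus I$, and $p'\ge e^{NL}/4-1$ on the middle half of $I$.
\end{lemma}

\begin{pf}
Let $T_N$ be the Chebyshev polynomial, and put
\[
w(t)=T_N^2\big(\cos(\pi t/2)/\cos(\pi L/4)\big).
\]
This is a nonnegative polynomial of degree $N$ in $\cos\pi t$, and $w(t)\le1$ for $L/2\le|t|\le2-L/2$. With $a=\pi L/8$ we have
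\[
\frac{\cos a}{\cos2a}=\exp\int_a^{2a}\tan t\,dt\ge e^{3a^2/2}\ge\cosh(\sqrt3a).
\]
Hence $w(t)\ge\cosh^2(\sqrt3Na)\ge e^{NL}/4$ for $|t|\le L/4$. Let $x_0$ be the center of $I$. The function $w(x-x_0)-w(x+x_0)$ is a linear combination of $\sin k\pi x$, $1\le k\le N$, so it equals $p'$ for some $p\in\sC_N$. The claims follow because $0\le w(x+x_0)\le1$ on $[0,1]$.
\end{pf}

\begin{lemma}\label{empty}
Take $\gamma_j=1$ and $k_j=n_j$, and let $B_j$ be the interval of length $L_j/8$ concentric with $I_j$. Let $n$ and $j$ tend to infinity in such a way that
\begin{equation}\label{scale}
n\le n_j,\qquad nL_j^2\to\infty,\qquad m_nL_j\ge10\log n_j .
\end{equation}
Then, with probability tending to one, every probability vector satisfying \eqref{con} has
\begin{equation}\label{small}
\sum_i\pi_i\one[X_i\in B_j]\le1/n_j,
\end{equation}
and for known marginals there is no such vector.
\end{lemma}

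\begin{pf}
By \eqref{exc}, the sample contains a $j$-exceptional observation with probability at most $L_j+2/n_j$. The probability that an observation is not free and has $X\in I_j$ and $|Y-X|\le n_j^{-3}$ is at most $2n_j^{-3}L_j/\delta_j=2n_j^{-2}$. So with probability tending to one:
\begin{itemize}
\item all observations lie in $S_j$;
\item $Y_i-X_i>n_j^{-3}$ whenever $X_i\in I_j$;
\item $\sup_{0\le x\le1}|\HH(x)-x|+2\delta_j<L_j/16$.
\end{itemize}
We work on this event.

Put $x^*=x$ for known marginals and $x^*=\HH(x)$ for equal marginals. Apply Lemma \ref{needle} to the middle half of $I_j$ with $N=m_n$. On the middle quarter of $I_j$ we then have $p'\ge n_j^5/4-1\ge n_j^4$ for large $j$. Let $h_i=p(Y_i^*)-p(X_i^*)$. By \eqref{con}, $\sum_i\pi_ih_i=0$.

If $X_i\notin I_j$, then $X_i^*$ and $Y_i^*$ lie outside the middle half of $I_j$ on the same side, so $h_i\ge-1$. If $X_i\in I_j$, then $Y_i^*-X_i^*\ge n_j^{-3}$; for equal marginals this holds because $\HH(Y_i)-\HH(X_i)\ge1/(2n)$. So again $h_i\ge-1$. If moreover $X_i\in B_j$, both $X_i^*$ and $Y_i^*$ lie in the middle quarter, and $h_i\ge n_j$. This proves \eqref{small}.

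For known marginals, \eqref{small} and the Erd\H{o}s--Tur\'an inequality (A3) would give $L_j/8\le1/n_j+C/m_n$. This is eventually false, since $n_jL_j\to\infty$ and $m_nL_j\to\infty$.
\end{pf}

The next lemma, a randomized form of the uniform boundedness principle, combines a sequence of unfavorable functions into one.

\begin{lemma}\label{ubp}
Fix a weighting rule and numbers $t_j>0$. Suppose $\sum_j\|\psi_j\|_Q<\infty$ and $|\Delta_{n_j}(\psi_j)|/t_j\to\infty$ in probability. Then there are $\sigma_j\in[0,1]$ such that $\psi=\sum_j\sigma_j\psi_j$ satisfies $|\Delta_{n_j}(\psi)|/t_j\to\infty$ in probability along a subsequence.
\end{lemma}

\begin{pf}
Let the $\sigma_j$ be independent, uniform on $[0,1]$ and independent of the data. The series converges absolutely, $Q$-almost everywhere and in $L_2(Q)$. Where the rule is defined, $\Delta_{n_j}(\psi)$ is affine in $\sigma_j$ with slope $\Delta_{n_j}(\psi_j)$. Hence, for every $M>0$,
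\[
P(|\Delta_{n_j}(\psi)|\le Mt_j)\le E\min\{1,2Mt_j/|\Delta_{n_j}(\psi_j)|\}\to0 .
\]
Thus $E\min\{1,t_j/|\Delta_{n_j}(\psi)|\}\to0$. By Fatou's lemma, for almost every $(\sigma_j)$ the conditional expectation of this minimum given $(\sigma_j)$ has lower limit zero.
\end{pf}

\begin{pf}[Proof of necessity in Theorem \ref{log}]
If \eqref{rate} fails, choose increasing $n_j$ with $\log n_j\ge4^j$ and $m_{n_j}\ge20\cdot2^j\log^{1+s}n_j$. Take $L_j=2^{-j-1}\log^{-s}n_j$, $\gamma_j=1$ and $k_j=n_j$. Then $\log(1/\delta_j)=O(\log n_j)$, so $Q\in\sA_s$ by \eqref{member}. Condition \eqref{scale} holds with $n=n_j$, and Lemma \ref{empty} gives (i).

For (ii), put $\psi_j(x,y)=\one[x\in B_j]$ and $t_j=\log^{-1-s}n_j$. By \eqref{small}, with probability tending to one,
\[
|\Delta_{n_j}(\psi_j)|/t_j\ge(L_j/8-1/n_j)/t_j\ge2^{j-4}-o(1).
\]
The $B_j$ are disjoint and $\sum_j|B_j|^{1/2}<\infty$, so Lemma \ref{ubp} gives (ii). Each of (i) and (ii) rules out efficiency of the EL-weights in its model.
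\end{pf}

\begin{pf}[Proof of Theorem \ref{one}]
Take $n_j=k_j=2^{4^j}$, $L_j=2^{-j-1}$ and $\gamma_j=1$. For large $n$, let $j$ satisfy $n_{j-1}<n\le n_j$. Then $\log n_j\le4\log n$ and $L_j\ge(\log n)^{-1/2}/5$, so \eqref{scale} holds. Lemma \ref{empty} gives the first claim. By \eqref{small}, the supremum in the second is at least $(L_j/8-1/n_j)/2$, which exceeds $1/\log n$ for large $n$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{sing}]
We use a different construction. Put $k_1=4$. Given $K_j=k_1\cdots k_j$, choose $n_j>j$ with $m_{n_j}\ge K_j$, and put $k_{j+1}=2n_j^2$. Let $d_0=0$ and let $d_1,d_2,\dots$ be independent, with $d_j$ uniform on $\{0,\dots,k_j-1\}$. Define
\[
d_j'=d_j+2(-1)^{d_{j-1}}\bmod k_j,\qquad X=\sum_{j\ge1}d_j/K_j,\qquad Y=\sum_{j\ge1}d_j'/K_j .
\]
The $d_j'$ are also independent and uniform, so $X$ and $Y$ are uniform on $[0,1]$.

Let $\xi$ and $\xi'$ be the fractional parts of $K_jX$ and $K_jY$. All the $k_j$ are even, so the two integer parts almost surely have the parity of $d_j$. Thus
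\[
\cos(\pi K_jY)-\cos(\pi K_jX)=(-1)^{d_j}(\cos\pi\xi'-\cos\pi\xi).
\]
A reduction modulo $k_{j+1}$ occurs in $d_{j+1}'$ with probability $n_j^{-2}$. When it does not occur, $\xi'-\xi$ has the sign $(-1)^{d_j}$, and the displayed difference is negative. With probability at least $1-1/n_j$ it is therefore negative at all of the first $n_j$ observations. Since $K_j\le m_{n_j}$, no probability vector can then satisfy \eqref{con}.
\end{pf}

\section{Efficient estimation with polynomially many constraints}\label{POL}

Suppose from now on that the marginals are known. For $1<r<2$ put
\[
\alpha=\frac{r-1}{3-r},\qquad\kappa=\frac1\alpha .
\]
Then $\kappa>1$, and $\kappa\ge2$ exactly when $r\le5/3$.

\begin{theorem}\label{pol}
{\rm(a)} Let $1<r\le5/3$. If $m_n=o(n^\alpha/\log^4n)$, then the EL-weights are efficient at every $Q\in\sB_r$.

{\rm(b)} Let $1<r<2$, and suppose that $m_n/(n^\alpha\log^{2/(3-r)}n)$ is unbounded. Then there is a $Q\in\sB_r$ satisfying {\rm(P)} with the following property. For every weighting rule there is a $\psi\in L_2(Q)$ such that $\sqrt n\,|\Delta_n(\psi)|\to\infty$ in probability along a subsequence.
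\end{theorem}

The classes $\sB_r$ decrease with $r$, and $\alpha=1/4$ at $r=7/5$. This gives the following.

\begin{corollary}
If $r>7/5$, then $m_n^4/n\to0$ implies that the EL-weights for known marginals are efficient at every $Q\in\sB_r$. If $1<r<7/5$, it does not.
\end{corollary}

\begin{remark}
Part (b) allows negative weights, so it also covers least squares weights. For $r>5/3$, and in particular for bounded densities, part (a) gives efficiency when $m_n=o(n^{1/2}/\log^4n)$; we do not claim that this is sharp. We have not determined the exact logarithmic factor in Theorem \ref{pol}, the case $r=7/5$ of the corollary, or the exponent for $\sB_r$ under equal marginals.
\end{remark}

{\bf A bound for the leverage}. To prove (a) we bound all the eigenvalues of a rescaled $\bW_n$. In the next three lemmas $Q\in\sB_r$ with $1<r<2$, and $C$ denotes constants depending only on $r$ and $\|c\|_r$. The first lemma shows that if $f(X)$ is close to $g(Y)$, then $f$ maps most of $[0,1]$ into a set of small measure.

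\begin{lemma}\label{level}
Let $f,g$ be measurable and let $\eta>0$ satisfy $\|f(X)-g(Y)\|_Q\le\eta$. There are finite unions of intervals $\emptyset=U_0\subset U_1\subset\cdots$ such that, for all $l\ge0$,
\[
|U_l|\le C\eta\,2^{l\kappa/2},\qquad|\{f\notin U_l\}|+|\{g\notin U_l\}|\le2^{1-l}.
\]
\end{lemma}

\begin{pf}
Let $\lambda$ be the sum of the laws of $f(X)$ and $g(Y)$. The second claim reads $\lambda(U_l^c)\le2^{1-l}$, and it holds for $l=0$. Suppose $U_{l-1}$ has been constructed, and put
\[
\beta=2^{1-l},\qquad t=2\eta\beta^{-1/2},\qquad\sigma=c_0\beta^{1/(r-1)},
\]
where $c_0$ is defined by $\|c\|_r(6c_0)^{1-1/r}=1/4$. Partition the line into half-open intervals of length $t$. Call such an interval $T$ \emph{heavy} if $\lambda(T\setminus U_{l-1})>\sigma$. Since $\lambda(U_{l-1}^c)\le2\beta$, there are at most $2\beta/\sigma$ heavy intervals. Let $U'$ be their union with $U_{l-1}$, and let $U_l$ be the closed $t$-neighborhood of $U'$.

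Fix $x$ with $f(x)\notin U_l$. If $|f(x)-g(y)|\le t$, then $g(y)\notin U'$. So $g(y)$ lies outside $U_{l-1}$, in one of at most three intervals that are not heavy. The set of such $y$ therefore has measure at most $3\sigma$. Since $|\{f\notin U_l\}|\le2\beta$, the set
\[
\{(x,y):f(x)\notin U_l,\ |f(x)-g(y)|\le t\}
\]
has area at most $6\sigma\beta$. By the inequalities of Chebyshev and H\"older,
\[
|\{f\notin U_l\}|=Q(f(X)\notin U_l)\le\eta^2/t^2+\|c\|_r(6\sigma\beta)^{1-1/r}=\beta/2 .
\]
The same bound holds for $g$, which proves the second claim.

Let $\nu_l$ be the total number of heavy intervals in steps $1,\dots,l$. Then $U_l$ is a union of at most $\nu_l$ intervals, and $|U_l|\le|U_{l-1}|+3t\nu_l$. As $r<2$, summing a geometric series gives $\nu_l\le C2^{l(2-r)/(r-1)}$. Finally $1/2+(2-r)/(r-1)=\kappa/2$, and a second geometric sum proves the first claim.
\end{pf}

For an integrable $f$ on $[0,1]$ put
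\[
J(f)=\sum_{k=1}^mk\Big(\int_0^1fb_k\Big)^2 .
\]
Then $J^{1/2}$ is a seminorm that vanishes on constants.

\begin{lemma}\label{interp}
Let $m\ge3$, $f,g\in\sC_m$ and $0<\beta\le1$. Then
\[
J(f)+J(g)\le Cm\log^2m\,\big\{\beta^{1-\kappa}\|f(X)-g(Y)\|_Q^2+\beta\|f\|_\infty^2+\beta\|g\|_\infty^2\big\}.
\]
\end{lemma}

\begin{pf}
For a Lipschitz function $a$, integration by parts in one of the two factors gives
\[
J(a)=-\frac1\pi\iint a'(x)a(y)\{D(x+y)+D(x-y)\}\,dx\,dy,\qquad D(t)=\sum_{k=1}^m\sin k\pi t .
\]
Since $|D(t)|\le\min\{m,1/|\sin(\pi t/2)|\}$, it follows that
\begin{equation}\label{bv}
J(a)\le C\log m\,\|a\|_\infty\|a'\|_1 .
\end{equation}

By symmetry it suffices to bound $J(f)$, and we may assume $f\ne0$. Take $\eta>\|f(X)-g(Y)\|_Q$ and the sets $U_l$ of Lemma \ref{level}. Choose $l_0\ge1$ with $2^{-l_0}<\beta\le2^{1-l_0}$. We decompose $f$ according to its values:
\[
f=f(0)+\sum_{l=1}^{l_0}f_l+f_*,\qquad
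f_l(x)=\int_{f(0)}^{f(x)}\one_{U_l\setminus U_{l-1}},\qquad f_*(x)=\int_{f(0)}^{f(x)}\one_{U_{l_0}^c}.
\]
Then $\|f_l\|_\infty\le|U_l|\le C\eta2^{l\kappa/2}$ and $\|f_*\|_\infty\le2\|f\|_\infty$. Except at finitely many points, $f_l'=f'\one[f\in U_l\setminus U_{l-1}]$ and $f_*'=f'\one[f\notin U_{l_0}]$. Also $\|f'\|_2^2\le\pi^2mJ(f)$. The Cauchy--Schwarz inequality therefore gives
\[
\|f_l'\|_1\le C2^{-l/2}\{mJ(f)\}^{1/2},\qquad\|f_*'\|_1\le C\beta^{1/2}\{mJ(f)\}^{1/2}.
\]
By \eqref{bv} and the triangle inequality for $J^{1/2}$,
\[
J(f)^{1/2}\le C(\log m)^{1/2}\{mJ(f)\}^{1/4}\Big\{\eta^{1/2}\sum_{l=1}^{l_0}2^{l(\kappa-1)/4}+\beta^{1/4}\|f\|_\infty^{1/2}\Big\}.
\]
As $\kappa>1$, the sum is at most $C\beta^{(1-\kappa)/4}$. Divide by $J(f)^{1/4}$, take fourth powers, and let $\eta$ decrease to $\|f(X)-g(Y)\|_Q$.
\end{pf}

\begin{lemma}\label{lev}
If $r\le5/3$ and $m=m_n\ge3$, then $\bW_n$ is nonsingular and
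\[
\sup q_n+Eq_n^2(Z)\le C(m\log^4m)^\kappa .
\]
\end{lemma}

\begin{pf}
Let $\bD=\mathrm{diag}(1,\dots,m,1,\dots,m)$, $\bw=\bD^{-1/2}\bu_n$ and $\bA=E(\bw\bw^\top)(Z)$. Note that $\|\bw\|^2\le C\log m$. Let $\mu_1\le\dots\le\mu_{2m}$ be the eigenvalues of $\bA$, with orthonormal eigenvectors $\mathbf e_1,\dots,\mathbf e_{2m}$.

Fix $j\le2m$. Let $\xi_1,\dots,\xi_j$ be independent standard normal variables, and define random $f,g\in\sC_m$ by
\[
f(x)-g(y)=\sum_{l=1}^j\xi_l\,\mathbf e_l^\top\bw(x,y).
\]
With $E_\xi$ denoting expectation over the $\xi_l$, we have
\[
E_\xi\{J(f)+J(g)\}=j,\qquad E_\xi\|f(X)-g(Y)\|_Q^2=\mu_1+\dots+\mu_j\le j\mu_j .
\]
Each $f(x)$ is centered normal with variance at most $\sum_{k\le m}b_k^2(x)/k\le C\log m$. By Bernstein's inequality (A2), $\|f\|_\infty\le2\max_{0\le l\le4m}|f(l/(4m))|$. The usual bound for the maximum of normal variables gives $E_\xi\|f\|_\infty^2\le C\log^2m$, and likewise for $g$.

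Taking expectations in Lemma \ref{interp}, we obtain for some constant $C_1\ge1$
\[
j\le C_1m\log^2m\,\{\beta^{1-\kappa}j\mu_j+\beta\log^2m\},\qquad 0<\beta\le1 .
\]
The choice $\beta=j/(2C_1m\log^4m)$ shows that $\mu_j>0$ and
\[
\mu_j^{-1}\le Cm^\kappa j^{1-\kappa}(\log m)^{4\kappa-2}.
\]
Since $\kappa\ge2$, summing over $j$ gives $\mathrm{tr}\,\bA^{-1}\le Cm^\kappa(\log m)^{4\kappa-1}$.

Now $q_n=\bw^\top\bA^{-1}\bw\le\|\bw\|^2\,\mathrm{tr}\,\bA^{-1}$. Moreover $q_n^2\le\|\bw\|^2\,\bw^\top\bA^{-2}\bw$ and $E(\bw^\top\bA^{-2}\bw)=\mathrm{tr}\,\bA^{-1}$. Both $\sup q_n$ and $Eq_n^2$ are thus at most $C\log m\,\mathrm{tr}\,\bA^{-1}$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{pol}]
(a) The growth condition gives $(m_n\log^4m_n)^\kappa=o(n)$. Apply Lemma \ref{lev} and Theorem \ref{gen}(a).

(b) We use the family of copulas of Section \ref{LOG}. Put
\[
N_j=\lceil256^jn_j^\alpha\log^{2/(3-r)}n_j\rceil,\qquad L_j=5\log n_j/N_j .
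\]
By the hypothesis and since $0<\alpha<1$, we can choose increasing $n_j$ such that
\[
N_j\le m_{n_j},\qquad N_j\le16^{-j-1}n_j,\qquad L_j\le2^{-j-1}.
\]
In particular $n_j\ge256^j$. Take $k_j=\lceil8^jL_j(n_jN_j)^{1/2}\rceil$ and $\gamma_j=2^{-j}/(n_j\delta_j)$. From here on we drop the subscript $j$ from $n,N,L,\delta,\gamma$. We have
\[
\tfrac12\,8^{-j}(nN)^{-1/2}\le\delta\le8^{-j}(nN)^{-1/2}.
\]
Hence $\gamma\le2\cdot4^j(N/n)^{1/2}\le1/2$ and $N\delta\le1/128$. Moreover
\[
L\delta^{1-r}\le10\cdot8^j\,n^{(r-1)/2}N^{-(3-r)/2}\log n\le10\cdot2^{-j},
\]
so $Q\in\sB_r$ by \eqref{member}.

Let $p\in\sC_N$ be given by Lemma \ref{needle} for the interval $I_j$. Put $V=\|p'\|_1$ and
\[
h(x,y)=\{p(y)-p(x)\}/V .
\]
Then $h$ is a linear combination of the components of $\bu_n$, with $|h|\le1$ and $\int h\,dQ=0$. We have $V\ge(L/2)(n^5/4-1)\ge n^3$. Also $\|p\|_\infty\le V$, so $\|p'\|_\infty\le\pi NV$ by (A2). We show that $h\one_{S_j}$ has a large mean relative to its norm.

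Consider first the mean. At a return, $x$ is in the last cell of $I_j$ and $y$ is in the first. The integral of $|p'|$ outside $[y,x]$ is then at most $1+2\pi N\delta V$. Since $p'\ge|p'|-2$,
\[
p(x)-p(y)\ge V-3-2\pi N\delta V\ge V/2 .
\]
So $h\le-1/2$ at a return. The complement of $S_j$ contains all returns in $I_j$, and only $j$-exceptional observations fall in it. By \eqref{exc},
\begin{equation}\label{mean}
\int_{S_j}h\,dQ=-\int_{S_j^c}h\,dQ\ge\frac{(1-n^{-2})2^{-j}}{2n}-\frac2{n^2}\ge\frac{2^{-j}}{4n}.
\end{equation}

Consider next the norm. If $(x,y)\in S_j$ and $x\notin I_j$, then $|h|\le1/V$. If $(x,y)\in S_j$ and $x\in I_j$, then $V^2h^2$ is at most $2\delta$ times the integral of $(p')^2$ over the cell of $x$ and its right neighbor, if there is one. Each cell has probability $\delta$, and $\|p'\|_2^2\le\|p'\|_\infty\|p'\|_1\le\pi NV^2$. Thus
\begin{equation}\label{norm}
\int_{S_j}h^2\,dQ\le V^{-2}+4\pi N\delta^2\le16\cdot64^{-j}/n .
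\end{equation}

Put $\psi_j=4^j\sqrt n\,h\one_{S_j}$. By \eqref{norm}, $\|\psi_j\|_Q\le4\cdot2^{-j}$. By \eqref{exc}, all $n$ observations lie in $S_j$ with probability at least $1-2^{-j}-2/n$. On this event $\psi_j$ agrees with a multiple of $h$ at every observation, so \eqref{con} forces $\sum_i\pi_i\psi_j(Z_i)=0$ wherever the rule is defined. Then \eqref{mean} gives
\[
\sqrt n\,|\Delta_n(\psi_j)|\ge2^{j-2}.
\]
Lemma \ref{ubp} with $t_j=n_j^{-1/2}$ now supplies the required $\psi$.
\end{pf}

\section*{Appendix}

The following classical results were used above.

\medskip\noindent{\bf (A1) The Remez inequality} (Erd\'elyi, 1992; Borwein and Erd\'elyi, 1995, Theorem 5.1.2). Let $T$ be a real trigonometric polynomial of degree at most $m$, and let $0<\tau\le\pi/2$. If $|\{t\in[-\pi,\pi):|T(t)|>1\}|\le\tau$, then $\|T\|_\infty\le e^{4m\tau}$. In Lemma \ref{eig} it is applied to $T(t)=f'(t/\pi)/\sigma$ with $\tau=2\pi\beta$.

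\medskip\noindent{\bf (A2) Bernstein's inequality} (Borwein and Erd\'elyi, 1995, Section 5.1). If $f\in\sC_m$, then $\|f'\|_\infty\le\pi m\|f\|_\infty$.

\medskip\noindent{\bf (A3) The Erd\H{o}s--Tur\'an inequality} (Erd\H{o}s and Tur\'an, 1948; Montgomery, 1994, Chapter 1). There is an absolute constant $C$ with the following property. If $\nu$ is a probability measure on $[0,1]$ with $\int b_k\,d\nu=0$ for $k=1,\dots,m$, then $|\nu(B)-|B||\le C/m$ for every interval $B\subset(0,1)$. This is the usual inequality for the symmetrization of $\nu$ on $\mathbb R/2\mathbb Z$, whose first $m$ Fourier coefficients vanish.

\end{document}
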